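# A Short Proof of Sure Screening for the Covariate Information Number, Under Original and Repaired Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nandy, Chiaromonte, and Li (2022) screen covariates by a ratio of kernel estimates of Fisher information. Their main theorem gives a uniform deviation bound and a sure screening bound, for accuracy of order $n^{-\kappa}$ and bandwidth $\mathcal O(n^{-\gamma})$, where $0<\kappa<\gamma<1/3$. Reading their bounds as uniform in $n$ and their smoothness condition as global, we derive the whole theorem in half a page from Hoeffding's inequality. So read, however, the conditions are inconsistent. We therefore give a second elementary proof, for the same estimator, that needs no lower bound on the densities. It assumes smooth light-tailed densities with bounded scores, bandwidths of exact order $n^{-\gamma}$, and a class of positive kernels that includes the Gaussian. In this setting the sure screening bound, for the uncentered utility of the original article, holds on the whole range. The deviation bound holds when $\kappa<1-3\gamma$, and a counterexample shows that this restriction cannot be relaxed.

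**KEYWORDS**

Feature screening; Fisher information; Kernel estimation; Sure screening property; Ultrahigh dimension

## 1. Introduction

When a study records far more covariates ($p$) than observations ($n$), its analysis often begins by discarding the covariates that show little marginal association with the response. Since Fan and Lv (2008), the standard guarantee for this step has been the *sure screening property*: with probability tending to one, no active covariate is lost. It is usually deduced from an exponential bound for a single estimated utility and a union bound (see, e.g., Li, Zhong, and Zhu 2012).

Nandy, Chiaromonte, and Li (2022; henceforth NCL) introduced a utility based on Fisher information, the *covariate information number* (CIN), and a screening procedure built on it (CIS). Their Theorem 2.2 states a deviation bound for the estimated CIN and the sure screening property of CIS. The only earlier proof we know of occupies Sections S1.6–S1.8 of their supplement. We have not seen that supplement, so our comments concern the conditions and statement in their main text.

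In this article, we reduce the theorem to a bound for one sample and prove that bound twice. The first proof uses the conditions of NCL, read as uniform in $n$ and with smoothness on the whole line. It takes one paragraph and gives both conclusions on the whole range. But no density satisfies these conditions, and if smoothness is required only inside the support, the deviation bound is false.

The second proof replaces the lower bound on the densities by a weaker tail condition. In exchange, it needs a two-sided bandwidth rate and a positive, exponentially decaying kernel with a polynomially bounded logarithmic derivative, such as the Gaussian kernel that NCL implement. It rests on one lemma and quotes no concentration inequality other than Hoeffding's. It gives sure screening for NCL's uncentered utility on the whole range, and the deviation bound when $\kappa<1-3\gamma$. We show that this last restriction is necessary.

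Three lines of work on related estimators are close to ours. (a) Bhattacharya (1967) and Cao et al. (2020) estimate Fisher information by an integral over a truncated domain, and control it through uniform errors for the density and its derivative (see also Schuster 1969). (b) Singh and Póczos (2014) apply bounded differences to Lipschitz functionals of a density that involve no derivatives. (c) Wibisono, Wu, and Yang (2024) handle regions of low density by regularizing the denominator of a kernel score estimator. The estimator of NCL is neither truncated nor regularized.

The second proof borrows its main devices. The passage from the true distribution to the empirical one, an observation at a time, appears in the central limit theorem of Jourdain and Tse (2021). The covering argument comes from distribution-free kernel regression (Devroye and Wagner 1980; Devroye and Krzyżak 1989). Iterating conditional exponential moments is the standard martingale method (e.g., Freedman 1975). The bias of order $1/(nh^3)$ behind our counterexample is familiar from integrated squared density derivatives (Hall and Marron 1987). We prove what we need from each.

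Section 2 gives the setup, the conditions, and the theorem. Section 3 gives two counterexamples, and Section 4 concludes. All proofs are in Section S1, at the end of the article.

## 2. Sure Screening With the CIN

### 2.1. The CIN and Its Estimation

We observe $n$ independent copies of $(Y,X_1,\ldots,X_p)$. As in the theory of NCL, $Y$ takes $L$ values, with probabilities $\pi_\ell$ and observed counts $n_\ell$. For a density $f$, let $\rho=f'/f$ be its score and $\mathbb J=\int\rho^2f$ its information. From a sample $x_1,\ldots,x_m$, a kernel density $k$, and a bandwidth $h$, form

$$
k_h(t)=\frac1h k\Big(\frac th\Big),\qquad \widehat f(x)=\frac1m\sum_{i=1}^m k_h(x-x_i),\qquad \widehat\rho=\frac{\widehat f'}{\widehat f},\qquad \widehat{\mathbb J}=\frac1m\sum_{i=1}^m\widehat\rho(x_i)^2 .
$$

Each covariate $X_j$ gives $L+1$ samples. The full sample ($m=n$) yields an estimate $\widehat{\mathbb J}_{X_j}$ of the marginal information $\mathbb J_{X_j}$. Class $\ell$ ($m=n_\ell$) yields an estimate $\widehat{\mathbb J}_{j\ell}$ of the information $\mathbb J_{j\ell}$ of the corresponding conditional density. Put

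$$
\mathbb J_{X_j|Y}=\sum_\ell\pi_\ell\mathbb J_{j\ell},\qquad 
\widehat{\mathbb J}_{X_j|Y}=\sum_\ell\frac{n_\ell}{n}\widehat{\mathbb J}_{j\ell},\qquad
\omega_j^*=\frac{\mathbb J_{X_j|Y}}{\mathbb J_{X_j}},\qquad 
\widehat\omega_j^*=\frac{\widehat{\mathbb J}_{X_j|Y}}{\widehat{\mathbb J}_{X_j}} .
$$

Empty classes contribute zero, and $\widehat\omega_j^*=0$ if its denominator vanishes. Following NCL, we do not subtract 1 from these ratios.

Let $\mathcal A$ be the active set, of cardinality $s_n$. CIS retains $\widehat{\mathcal A}=\{j:\widehat\omega_j^*\ge c_0n^{-\kappa}\}$, and the minimum signal condition is

$$
\min_{j\in\mathcal A}\omega_j^*\ge 2c_0n^{-\kappa}. \tag{1}
$$

### 2.2. Assumptions and Regularity Conditions

Below, $f$ is any marginal or conditional covariate density, and $h$ is a nonrandom function of the size $m$ of its sample. The constants $M\ge1$ and $M_\eta$ do not depend on $n$ or $j$. Labels C1–C13 refer to NCL.

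*Common conditions:*

- **A1.** $L$ and the $\pi_\ell>0$ are fixed, and $\mathbb J_{X_j}\ge1/M$ (C13).
- **A2.** On $\mathbb R$, $f\le M$, $|f'|\le Mf$, and $f'$ is $M$-Lipschitz (C7–C10).

Condition C7 places $f'$ in a Hölder class $\Sigma(\beta,\Lambda)$ with $1\le\beta<2$. For $\beta=1$ this is the Lipschitz property, and for $\beta>1$ it gives $|f''|\le2\sup|f'|+\Lambda$.

*Original conditions:*

- **B1.** $\int|u|k(u)\,du\le M$ and $\sup|k_h'|\le M$ (C4, C5).
- **B2.** $h\le Mm^{-\gamma}$ (C2).
- **B3.** $f\ge1/M$ wherever $f>0$ (C6).

These cannot be met. A continuous density on $\mathbb R$ takes all small positive values, which contradicts B3. Moreover, $\sup|k_h'|=h^{-2}\sup|k'|$ diverges, which contradicts B1. We therefore also consider the following replacements.

*Repaired conditions:*

- **R1.** $k$ is positive and continuously differentiable, with $k(u)\le Me^{-|u|/M}$ and $|k'(u)|\le M(1+|u|)^Mk(u)$.
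- **R2.** $m^{-\gamma}/M\le h\le Mm^{-\gamma}$.
- **R3.** $\int f^\eta\le M_\eta<\infty$ for every $\eta\in(0,1)$.

Condition R3 is weaker than B3, which gives $\int f^\eta\le M^{1-\eta}$. The Gaussian and logistic kernels satisfy R1. Finite mixtures of logistic densities satisfy A2 and R3.

### 2.3. Sure Screening Property

**Theorem 2.1 (Sure screening for CIS).** *Let $c_0>0$ and $0<\kappa<\gamma<1/3$, and assume A1–A2. Consider the following bounds, in which $C,c>0$ do not depend on $n$, $p$, or $s_n$:*

$$
P\Big(\max_{1\le j\le p}|\widehat\omega_j^*-\omega_j^*|>c_0n^{-\kappa}\Big)\le Cp\exp(-cn^{\gamma-\kappa}), \tag{2}
$$

$$
P(\mathcal A\subset\widehat{\mathcal A})\ge1-Cs_n\exp(-cn^{\gamma-\kappa})\quad\text{whenever (1) holds.} \tag{3}
$$

*(i) Under B1–B3, both (2) and (3) hold.*

*(ii) Under R1–R3, (3) holds. If in addition $\kappa<1-3\gamma$, then (2) holds.*

In place of $\exp(-cn^{\gamma-\kappa})$, NCL have $n\exp(-n^{-\kappa}n_{(1)}^\gamma/\xi_0^*)$, where $n_{(1)}=\min_\ell n_\ell$. Since $n_{(1)}\le n$, bounds (2) and (3) imply theirs with $\xi_0^*=1/c$. Thus part (i) is their theorem, and part (ii) is a version whose hypotheses can be satisfied. The restriction in (ii) is automatic when $\gamma\le1/4$, and so at the rate $\gamma=1/5$ that NCL use.

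Every $\omega_j^*$ is at least 1 while the threshold tends to zero, so (3) is a weak statement. One may prefer to subtract 1 from the utilities in (1) and in $\widehat{\mathcal A}$. Our proof gives (3) for this centered rule in every case where it gives (2).

Part (ii) comes from the following bound for one sample.

**Proposition 2.2 (Exponential moment of the error).** *Assume A2 and R1–R3, and let $0<a<\min(\gamma,1-3\gamma)$. There is a constant $C$ such that, for every $m\ge1$ and $m$ independent observations from $f$,*

$$
E\exp\big(m^\gamma|\widehat{\mathbb J}-\mathbb J|\big)\le\exp(Cm^{\gamma-a}).
$$

## 3. Two Counterexamples

In both examples there is one covariate $X$, and $Y$ is a fair coin independent of it, so that $\omega^*=1$. A sample of size $m$ uses the bandwidth $h=m^{-\gamma}$. The first example shows that the range for (2) in Theorem 2.1(ii) is exact.

**Proposition 3.1 (Sharpness of the range).** *Let $1-3\gamma\le\kappa<\gamma<1/3$. Fix any density and kernel satisfying A2, R1, and R3. For every $c_0>0$, the probability $P(|\widehat\omega^*-1|>c_0n^{-\kappa})$ is not $\mathcal O(n^{-4})$.*

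One might instead keep the lower bound C6 and require the smoothness C7 only inside the support. The second example shows that the estimator is then inconsistent.

**Proposition 3.2 (Failure at a boundary).** *Let $X$ have density $2x/3$ on $[1,2]$, let $k$ be Gaussian, and let $\gamma=1/5$. Then $\widehat\omega^*\to2^{-1/5}$ in probability.*

## 4. Concluding Remarks

Under its original conditions, read as in Section 2.2, the theorem of NCL has a very short proof but applies to no distribution. Under the repaired conditions, both of its conclusions hold for the unmodified estimator with the Gaussian kernel and bandwidths of order $m^{-1/5}$.

The repaired theorem is narrower than the original statement in three ways. It needs $\kappa<1-3\gamma$ for the deviation bound, which is unavoidable. It needs a lower bound on the bandwidth. It also needs R1, which excludes compactly supported kernels and which we do not claim is necessary. We do not treat bandwidths or slices estimated from the data. Gaussian covariates, whose scores are unbounded, are excluded both here and by C10.

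## S1. Proofs of Theoretical Results

The positive constants $C,c$ may change from line to line. They may depend on the kernel, on the constants in the conditions, and on fixed parameters such as $\kappa,\gamma,\delta,a,\eta$. They never depend on $n$, $m$, $p$, or $j$. It suffices to prove (2) and (3) for large $n$.

We use Hoeffding's (1963) inequality in the following form: an average of $m$ independent variables with values in $[-B,B]$ differs from its mean by more than $t$ with probability at most $2\exp\{-mt^2/(2B^2)\}$.

When a single sample is under discussion, $X_1,\ldots,X_m$ denote its observations and $F$ their law. Write $f_h=k_h*f$, so that $f_h'=k_h'*f=k_h*f'$. Both $f$ and $f'$ are Lipschitz and $k$ has a finite first moment, so

$$
|f_h-f|+|f_h'-f'|\le Ch. \tag{S1}
$$

### S1.1. Reduction to One Sample

**Lemma S1.** *Assume A1–A2. Suppose that, for every $\delta>0$, each of the $L+1$ samples of each covariate satisfies*

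$$
P\Big(\frac mn|\widehat{\mathbb J}-\mathbb J|>\delta n^{-\kappa}\Big)\le C\exp(-cn^{\gamma-\kappa}). \tag{S2}
$$

*Then (2) and (3) hold.*

*Proof.* Fix $j$ and put $\epsilon=\delta n^{-\kappa}$. By Hoeffding's inequality, $P(|n_\ell/n-\pi_\ell|>\epsilon)\le2\exp(-cn^{1-2\kappa})$, and $1-2\kappa>\gamma-\kappa$. So, outside an event of probability $C\exp(-cn^{\gamma-\kappa})$, these $L$ errors and the $L+1$ errors in (S2) are all at most $\epsilon$. Every $\mathbb J$ is at most $M^2$, and $\omega_j^*\le M^3$. Hence, for large $n$,

$$
|\widehat\omega_j^*-\omega_j^*|
=\frac{\big|(\widehat{\mathbb J}_{X_j|Y}-\mathbb J_{X_j|Y})-\omega_j^*(\widehat{\mathbb J}_{X_j}-\mathbb J_{X_j})\big|}{\widehat{\mathbb J}_{X_j}}
\le\frac{L(1+M^2)+M^3}{1/(2M)}\,\epsilon .
$$

Choose $\delta$ so that the right side equals $c_0n^{-\kappa}$. A union bound over $j\le p$ gives (2). A union bound over $j\in\mathcal A$, together with (1), gives (3). ∎

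### S1.2. Proof of Theorem 2.1(i)

Outside an event of probability $Ce^{-cn}$ we have $m\ge cn$; condition on responses for which this holds. Put $\epsilon=\delta n^{-\kappa}$. The density $k_h$ is $M$-Lipschitz, hence bounded by $\sqrt M$. Given $X_i=x$, the values $\widehat f(x)$ and $\widehat f'(x)$ are therefore averages of bounded independent terms. By (S1), their means are within $C(h+1/m)=o(\epsilon)$ of $f(x)$ and $f'(x)$. Hoeffding's inequality shows that, outside an event of probability $(4m+2)\exp(-cn^{1-2\kappa})$,

$$
\max_i|\widehat f(X_i)-f(X_i)|\le\epsilon,\qquad \max_i|\widehat f'(X_i)-f'(X_i)|\le\epsilon,\qquad \Big|\frac1m\sum_i\rho(X_i)^2-\mathbb J\Big|\le\epsilon .
$$

Now $\widehat\rho-\rho=\{(\widehat f'-f')-\rho(\widehat f-f)\}/\widehat f$. By B3 and $|\rho|\le M$, we get $|\widehat\rho^{\,2}-\rho^2|\le C\epsilon$ at every observation, with $C$ independent of $\delta$ once $n$ is large. Thus $|\widehat{\mathbb J}-\mathbb J|\le C\epsilon$. As $\delta$ is arbitrary, (S2) holds and Lemma S1 applies. ∎

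### S1.3. Proof of Proposition 2.2

Each observation contributes to its own density estimate, so $\widehat f(X_i)\ge k(0)/(mh)$. Therefore

$$
\widehat{\mathbb J}\le Cm^2/h^2\le Cm^3, \tag{S3}
$$

and we may assume that $m$ is large. In particular, we assume $h\le1/(2M^2)$. By A2, $f$ is positive and $f(x)\le e^{M|x-y|}f(y)$, which gives $f_h\ge cf$.

Put $T=(\log m)^2$, $\lambda=M(1+T)^M$, and $g=\lambda^{-1}k'\,1_{[-T,T]}$, so that $|g|\le k$. For a finite signed measure $\mu$, let

$$
K\mu(x)=\int k\Big(\frac{x-y}h\Big)\mu(dy),\qquad G\mu(x)=\int g\Big(\frac{x-y}h\Big)\mu(dy).
$$

When $\mu$ is positive and nonzero, define

$$
\sigma_\mu=\frac{G\mu}{K\mu}\in[-1,1],\qquad \Phi(\mu)=\int\sigma_\mu^2\,d\mu .
$$

Up to scaling and a negligible error, $\Phi(\sum_i\delta_{X_i})$ is $\widehat{\mathbb J}$. We will reach it from $\Phi(mF)$ by exchanging one copy of $F$ at a time for an observation. Let $\psi_r=\min\{1,1/(rhf)\}$. By R3,

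$$
\int\psi_r\,dF=\int\min\Big\{f,\frac1{rh}\Big\}\le M_\eta(rh)^{\eta-1}. \tag{S4}
$$

**Lemma S2 (One exchange).** *Let $r\ge1$, let $\mu\ge rF$ be a finite measure, and let $X\sim F$. Put $\Delta=\Phi(\mu+\delta_X-F)-\Phi(\mu)$. There is a constant $C_1$, independent of $\mu$ and $r$, such that for $|\theta|\le1$,*

$$
\log Ee^{\theta\Delta}\le C_1\Big\{\frac{\theta^2\Phi(\mu)}r+|\theta|\int\psi_r\,dF\Big\}.
$$

*Proof.* Define

$$
W\varphi(y)=\int\varphi(x)\,\frac{k((x-y)/h)}{K\mu(x)}\,\mu(dx).
$$

We first show that

$$
\int W\varphi\,d\mu=\int\varphi\,d\mu,\qquad W1\le C,\qquad W\psi_r\le C\psi_r . \tag{S5}
$$

The identity is Fubini's theorem. For the inequalities, cut the line into the intervals $I_i=y+[ih,(i+1)h)$, $i\in\mathbb Z$. On $I_i$ we have $K\mu\ge\mu(I_i)\min_{[-1,1]}k$. Hence

$$
\int e^{M|x-y|}\,\frac{k((x-y)/h)}{K\mu(x)}\,\mu(dx)\le C\sum_i\sup_{i\le u\le i+1}e^{-|u|/(2M)}\le C .
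$$

This gives both inequalities, because $\psi_r(x)\le e^{M|x-y|}\psi_r(y)$.

Write $\nu=\delta_X-F$, $\bar\nu=\delta_X+F$, $\sigma=\sigma_\mu$, $\tau=\sigma_{\mu+\nu}$, and $D=\tau-\sigma$. The equation $\tau K(\mu+\nu)=G(\mu+\nu)$ gives

$$
D=\frac{G\nu-\tau K\nu}{K\mu}.
$$

The numerator is bounded, $K\mu\ge rhf_h\ge crhf$, and $|D|\le2$. Hence $|D|\le C\psi_r$. Also,

$$
\tau^2-\sigma^2=(2\sigma+D)D=2\sigma\,\frac{G\nu-\sigma K\nu}{K\mu}+D\,\frac{G\nu-(\tau+2\sigma)K\nu}{K\mu},
$$

and the last numerator is at most $4K\bar\nu$ in absolute value. Substituting in $\Delta=\int\tau^2d\nu+\int(\tau^2-\sigma^2)\,d\mu$, we obtain

$$
\Delta=\phi(X)-E\phi(X)+R,
$$

where

$$
\phi(y)=\sigma(y)^2+2\int\sigma(x)\,\frac{g((x-y)/h)-\sigma(x)k((x-y)/h)}{K\mu(x)}\,\mu(dx),
$$

$$
|R|\le\int\big(2|D|+4W|D|\big)\,d\bar\nu\le C\int\psi_r\,d\bar\nu .
$$

Now $|\phi|\le|\sigma|+4W|\sigma|\le C$, and $(W|\sigma|)^2\le W1\cdot W(\sigma^2)$ by the Cauchy–Schwarz inequality. Since $F\le\mu/r$, (S5) gives

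$$
E\phi(X)^2\le\frac1r\int\phi^2d\mu\le\frac{C\,\Phi(\mu)}r .
$$

As $\psi_r\le1$, it follows that

$$
|\Delta|\le C,\qquad |E\Delta|\le C\int\psi_r\,dF,\qquad E\Delta^2\le\frac{C\,\Phi(\mu)}r+C\int\psi_r\,dF .
$$

To finish, take expectations in $e^{\theta\Delta}\le1+\theta\Delta+C\theta^2\Delta^2$. ∎

*Step 1: Iteration.* Fix $0<\eta<\min(\gamma,1-3\gamma)-a$. For $0\le r\le m$, let

$$
\mu_r=rF+\sum_{i>r}\delta_{X_i},\qquad H_r=\sum_{i=1}^r\frac1i,\qquad \theta_r=\theta+4C_1\theta^2H_r .
$$

Suppose that $|\theta|\le1/2$ and $4C_1|\theta|H_m\le1$, so that $|\theta_r|\le2|\theta|\le1$. We have $\mu_{r-1}=\mu_r+\delta_{X_r}-F$, and $X_r$ is independent of $\mu_r$. Conditioning on $\mu_r$ and applying Lemma S2 gives

$$
Ee^{\theta_{r-1}\Phi(\mu_{r-1})}\le\exp\Big(2C_1|\theta|\int\psi_r\,dF\Big)\,Ee^{\theta_r\Phi(\mu_r)} .
$$

Chain these inequalities for $r=1,\ldots,m$ and sum (S4) over $r$. Since $\mu_m=mF$ is not random,

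$$
\log Ee^{\theta\{\Phi(\mu_0)-\Phi(\mu_m)\}}\le C\theta^2H_m\Phi(\mu_m)+C|\theta|m^{\gamma+\eta}. \tag{S6}
$$

*Step 2: The two ends.* Let $\rho_h=f_h'/f_h$ and $\mathbb J_h=\int\rho_h^2f$. By A2, $|\rho_h|\le M$. By R1, $|k'(u)|e^{Mh|u|}\le Ce^{-|u|/(4M)}$. Using $K\mu_0(X_i)\ge k(0)$ and $f_h\ge cf$, we get

$$
|h\widehat\rho(X_i)-\lambda\sigma_{\mu_0}(X_i)|\le Cme^{-T/(4M)},
$$

$$
|h\rho_h(x)-\lambda\sigma_{\mu_m}(x)|\le\int_{|u|>T}|k'(u)|\,\frac{f(x-hu)}{f_h(x)}\,du\le Ce^{-T/(4M)} .
$$

Both bounds decay faster than every power of $m$. With $b=\lambda^2/(mh^2)$, therefore,

$$
|\widehat{\mathbb J}-b\Phi(\mu_0)|+|\mathbb J_h-b\Phi(\mu_m)|\le C/m. \tag{S7}
$$

Next, $(\rho_h-\rho)f=(f_h'-f')-\rho_h(f_h-f)$. By (S1), $|\rho_h^2-\rho^2|f\le C\min(h,f)\le Ch^{1-\eta}f^\eta$. Hence

$$
|\mathbb J_h-\mathbb J|\le Cm^{\eta-\gamma}. \tag{S8}
$$

*Step 3: Choice of $\theta$.* Take $\theta=\pm m^\gamma b$. Then $|\theta|\le C\lambda^2m^{3\gamma-1}$. Since $\gamma<1/3$ and $\lambda$ grows like a power of $\log m$, this choice is admissible in Step 1 for large $m$. By (S7), $|\theta|\Phi(\mu_m)\le Cm^\gamma$. Combining (S6)–(S8) gives

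$$
\log Ee^{\pm m^\gamma(\widehat{\mathbb J}-\mathbb J)}\le C\lambda^2m^{\gamma-(1-3\gamma)+\eta}+Cm^\eta\le Cm^{\gamma-a}.
$$

The proposition follows from $e^{|t|}\le e^t+e^{-t}$. ∎

### S1.4. Proof of Theorem 2.1(ii)

Suppose first that $\kappa<1-3\gamma$, and choose $a$ with $\kappa<a<\min(\gamma,1-3\gamma)$. Condition on the responses. Since $m\le n$, we have $n^\gamma(m/n)\le m^\gamma$. Proposition 2.2 and Markov's inequality bound the probability in (S2) by

$$
\exp(Cn^{\gamma-a}-\delta n^{\gamma-\kappa})\le C\exp(-\delta n^{\gamma-\kappa}/2).
$$

Lemma S1 now gives (2) and (3).

It remains to prove (3) when $\kappa\ge1-3\gamma$. Let $f_\ell$ be the conditional densities of $X_j$. The Cauchy–Schwarz inequality gives

$$
\frac{(\sum_\ell\pi_\ell f_\ell')^2}{\sum_\ell\pi_\ell f_\ell}\le\sum_\ell\pi_\ell\frac{(f_\ell')^2}{f_\ell},
$$

so $\omega_j^*\ge1$. Apply (2) to the $s_n$ active covariates, with exponent $\kappa'=(1-3\gamma)/2<\kappa$. For large $n$, outside an event of probability $Cs_n\exp(-cn^{\gamma-\kappa'})$, they all satisfy $\widehat\omega_j^*\ge1-c_0n^{-\kappa'}\ge c_0n^{-\kappa}$. ∎

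### S1.5. Proof of Proposition 3.1

Put $\alpha=1-3\gamma$, so that $mh^3=m^\alpha$ and $\alpha\le\kappa<\gamma$. Let $\beta_m=E\widehat{\mathbb J}-\mathbb J$ be the bias at sample size $m$. Proposition 2.2 and Jensen's inequality give $m^{\alpha/2}\beta_m\to0$. We claim that

$$
m^\alpha\beta_m\to\infty. \tag{S9}
$$

Condition on $X_1=x$, and write $E_x$ for the conditional expectation. Let $Z=h\{\widehat\rho(x)-\rho_h(x)\}$. Then $Z=U/V$, where

$$
U=\sum_i\{k'-h\rho_h(x)k\}\Big(\frac{x-X_i}h\Big),\qquad V=\sum_ik\Big(\frac{x-X_i}h\Big).
$$

The terms of $U$ with $i\ge2$ are centered, so $|E_xU|\le C$. The mean $v=E_xV=k(0)+(m-1)hf_h(x)$ satisfies $1/v\le C\psi_m(x)$, and the conditional variance of $V$ is at most $Cv$. From $vZ=U-Z(V-v)$ and the Cauchy–Schwarz inequality, $|E_xZ|\le C(1/v+E_xZ^2)$. Therefore

$$
h^2\{E_x\widehat\rho(x)^2-\rho_h(x)^2\}=E_xZ^2+2h\rho_h(x)E_xZ\ge(1-Ch)E_xZ^2-Ch\,\psi_m(x).
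$$

Multiply by $mh$, integrate against $f$, and use (S4) and (S8) with $\eta<\gamma-\alpha$. This gives

$$
m^\alpha\beta_m\ge(1-Ch)\int mh\,(E_xZ^2)\,f(x)\,dx-o(1).
$$

For fixed $x$, $V/(mh)\to f(x)$ in probability. The terms of $U$ are bounded and their total variance diverges, so Lindeberg's theorem gives $U/\sqrt{mh}\Rightarrow N\big(0,f(x)\int(k')^2\big)$. Hence the lower limit of the integrand is at least $\int(k')^2>0$ at every $x\in\mathbb R$. Fatou's lemma proves (S9).

The sequence $m^{\alpha/2}\beta_m$ is thus eventually positive and tends to zero, so it attains a new minimum infinitely often. That is, for infinitely many $n$,

$$
\beta_m\ge(n/m)^{\alpha/2}\beta_n\qquad\text{for all } n/3\le m\le n.
$$

Both class sizes lie in $[n/3,2n/3]$ except with probability $Ce^{-cn}$, and the $\beta_m$ are bounded. Along these $n$,

$$
n^\alpha E\big(\widehat{\mathbb J}_{X|Y}-\widehat{\mathbb J}_X\big)\ge\big\{(3/2)^{\alpha/2}-1\big\}\,n^\alpha\beta_n-o(1)\to\infty .
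$$

If the probability in the proposition were $\mathcal O(n^{-4})$, then (S3) would give

$$
E\big|\widehat{\mathbb J}_{X|Y}-\widehat{\mathbb J}_X\big|\le c_0n^{-\kappa}E\widehat{\mathbb J}_X+C/n=\mathcal O(n^{-\alpha}),
$$

which is a contradiction. ∎

### S1.6. Proof of Proposition 3.2

Uniformly on $[1,2]$, we have $f_h\ge c$ and

$$
f_h'(x)=f(1)k_h(x-1)-f(2)k_h(x-2)+\mathcal O(1).
$$

So $\rho_h=f_h'/f_h$ satisfies $|\rho_h|\le C/h$ there. Substitute $x=1+hu$ and $x=2-hu$ on the two halves of the interval. Dominated convergence gives

$$
h\int\rho_h^2f\to A:=\{f(1)+f(2)\}\int_0^\infty\Big\{\frac{k(u)}{\int_{-\infty}^uk}\Big\}^2du\in(0,\infty).
$$

The variable $hm^{-1}\sum_i\rho_h(X_i)^2$ has variance at most $C/(mh^2)$, so it converges to $A$ in probability.

The empirical distribution function has uniform error $\mathcal O_P(m^{-1/2})$. Integration by parts, as in Schuster (1969), gives $\sup|\widehat f-f_h|=\mathcal O_P(m^{-1/2}h^{-1})$ and $\sup|\widehat f'-f_h'|=\mathcal O_P(m^{-1/2}h^{-2})$. Hence $\sup_{[1,2]}|\widehat\rho-\rho_h|=\mathcal O_P(m^{-1/10})$, and $m^{-1/5}\widehat{\mathbb J}\to A$ in probability. Apply this with $m=n$ and with $m=n_\ell$, where $n_\ell/n\to1/2$, and take the ratio. ∎
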